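# A Fourth-Root Law for the Conservatism of Common Lyapunov Pairs in Finite Frequency Controller Design for Interval Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much interval uncertainty is given up when a finite frequency sensitivity bound for a single-input-single-output (SISO) plant is certified by generalized common Lyapunov strictly positive realness (CL-SPRness). Let $n$ be the plant order, $L$ the logarithmic width of a compact band of positive frequencies, and $\alpha\ge2$ a bound on the aspect ratios of the Kharitonov rectangles over that band. The loss is governed by an explicit number $V\le2\sqrt{nL}$, computed from the interval widths.

If a robustly stabilizing controller achieves $|S|\le\rho$ on the band, then $\nu$ vertex-free linear matrix inequalities (LMIs) certify $|S|<2\rho$ once the intervals are shrunk by a factor $O(\alpha\sqrt{1+V/\nu})$. Conversely, take any numerator widths whose rectangle has even-to-odd side ratio in $[\alpha/4,\alpha]$ on the band. For a suitable nominal plant, a static gain achieves every level. Yet certifying any level up to 0 dB with $\nu<cV$ Lyapunov pairs, where $c>0$ is absolute, requires a shrinking factor of order at least $\alpha\sqrt{V/\nu}$. This holds for all controller orders, all central polynomials, and all ways of covering the vertices and frequencies by the pairs. For $L\le(n-1)/9$ and $\nu$ up to a small multiple of $\sqrt{nL}$, the worst-case loss is therefore $\Theta\big(\alpha(nL)^{1/4}\nu^{-1/2}\big)$.

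## I. Introduction

Fixed-order controller design is non-convex, and it is commonly made convex by fixing a central polynomial and imposing strictly positive realness [2]. Sensitivity bounds can then be handled by asking two transfer functions to share a Lyapunov matrix [3]. With the generalized Kalman-Yakubovich-Popov (GKYP) lemma [4], the matrix becomes a Lyapunov pair attached to a frequency band. Ma *et al.* [1], building on [5], let one pair cover a whole interval plant and remove the vertices by scalings of Petersen's type [6]. Their five LMIs are stated to be necessary and sufficient. Section V shows that the band-limited ones are in general neither, which raises the question of what a common pair costs.

Several earlier results bear on this question. The matrix cube theorem [7] compares a vertex-free LMI with the vertex LMIs, but not with the true robustness margin. Constant scalings are known to guard against time-varying perturbations [8], [9], and the Cauchy-Schwarz inequality bounds their cost by the square root of the number of parameters. Piecewise constant scalings are used to bound the structured singular value over frequency intervals [10]. Lower bounds on the complexity of Lyapunov functions for switched systems are given in [11], and the GKYP lemma for parameter-varying systems is examined in [12]. In [13], it is shown that a stable monic interval family can lack a common central polynomial of its own degree exactly from order ten onward. To the author's knowledge, none of these works determines how the cost of common pairs depends on the order, the band, or the number of pairs.

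In this work, that dependence is determined up to absolute constants, under the assumptions in the abstract. On a fixed band, one pair loses a worst-case factor of order $\alpha n^{1/4}$, rather than the generic $\alpha\sqrt n$. On the order of $\sqrt n$ well-placed sub-bands reduce this to $O(\alpha)$. In the worst case, enumerating all vertices under the same number of pairs gains only a constant. Splitting the vertex set without splitting the band gains only a constant until exponentially many pairs are used.

The scalings in the upper bound are Shtarkov's weights from universal coding [14]. The lower bound defeats a constant certificate by mixing frequencies, an idea found in [8], [9]. It is combined here with a Bernstein inequality and a shattering argument, which remove the dependence on the controller and on the allocation of pairs. Only the band-limited conditions are studied; the full-axis stability LMI of [1] is not.

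The paper proceeds as follows. Section II defines the certificates. Section III proves the upper bound, and Section IV proves the lower bound and the fourth-root law. Section V gives examples, and Section VI concludes.

**Notations:** $j=\sqrt{-1}$, $(\cdot)^*$ is the conjugate transpose, and $\otimes$ is the Kronecker product. For $v=(v_0,\dots,v_N)\in\mathbb C^{N+1}$ and a polynomial $f=\sum_{i\le N}f_is^i$, write $f[v]=\sum f_iv_i$. With $v(\omega)=(1,j\omega,\dots,(j\omega)^N)$, this gives $f[v(\omega)]=f(j\omega)$. Coefficients are indexed by ascending powers.

## II. Problem Statement

The plant is $P=b/a$, where

$$a=s^n+\sum_{i=0}^{n-1}(a_i^c+r\delta_{ai}a_i^d)s^i,\qquad b=\sum_{i=0}^{n-1}(b_i^c+r\delta_{bi}b_i^d)s^i. \tag{1}$$

Here $a_i^d,b_i^d\ge0$ and $\delta_{ai},\delta_{bi}\in[-1,1]$. This box of plants is denoted by $\mathcal B_r$, and its vertices have all $\delta$'s equal to $\pm1$. The controller is $K=y/x$, with $x$ monic of degree $m$ and $\deg y\le m$. Put $N=n+m$, $p=ax+by$ and $S=ax/p$. A superscript $c$ marks nominal polynomials.

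Fix $\Omega=[\omega_l,\omega_h]\subset(0,\infty)$ with $L=\ln(\omega_h/\omega_l)>0$. A controller *achieves* the level $\rho>0$ if, for every plant in $\mathcal B_1$, $p$ is Hurwitz and $|S(j\omega)|\le\rho$ on $\Omega$.

A *profile* is a nonzero vector $\beta$ of $n$ nonnegative deviations. For an interval $I\subseteq\Omega$, define

$$\Sigma(\omega)=\sum_i\beta_i\omega^i,\qquad w_i(\omega)=\frac{\beta_i\omega^i}{\Sigma(\omega)},\qquad V_\beta(I)=\sum_i\int_I|w_i'(\omega)|\,d\omega. \tag{2}$$

Thus $V_\beta$ measures how far the weight moves among the coefficients as the frequency sweeps $I$. For the plant, $V=V_{a^d}(\Omega)+V_{b^d}(\Omega)$, where a zero vector contributes zero.

Let $\Sigma^e$ and $\Sigma^o$ be the even and odd parts of $\Sigma$. At $r=1$, the values of the uncertain polynomial at $j\omega$ fill a rectangle with these half-sides [15]. The plant has *aspect ratio at most* $\alpha$ if $1/\alpha\le\Sigma^e/\Sigma^o\le\alpha$ on $\Omega$ for each of its profiles.

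A *Lyapunov pair* for $I=[\omega',\omega'']$ consists of Hermitian $N\times N$ matrices $\mathbf P$ and $\mathbf Q>0$. With $v_+=(v_1,\dots,v_N)$ and $v_-=(v_0,\dots,v_{N-1})$, it defines the form

$$\mathcal Q(v)=\begin{bmatrix}v_+\\v_-\end{bmatrix}^*\left(\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes\mathbf P+\begin{bmatrix}-1&j\omega_c\\-j\omega_c&-\omega'\omega''\end{bmatrix}\otimes\mathbf Q\right)\begin{bmatrix}v_+\\v_-\end{bmatrix},$$

where $\omega_c=(\omega'+\omega'')/2$. At $v(\omega)$ this equals $(\omega-\omega')(\omega''-\omega)v_-^*\mathbf Qv_-$, so

$$\mathcal Q(v(\omega))\ge0\qquad(\omega\in I). \tag{3}$$

**Definition 1.** Let $d$ be a polynomial of degree at most $N$. For a given controller, the triple $(\mathcal Q,d,I)$ *serves* a plant at level $\gamma>0$ if, for both signs and all $v\ne0$,

$$\mathcal Q(v)<2\operatorname{Re}\Big(\overline{d[v]}\,(p\pm\gamma^{-1}ax)[v]\Big). \tag{4}$$

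For monic Hurwitz $d$ of degree $N$, the controllable canonical realization of $f/d$ has state $v_-$, input $d[v]$ and output $f[v]$. Hence (4) is the generalized CL-SPRness condition of [1], with central polynomial $d$. The plants served by a triple form a convex set.

**Definition 2.** A *$\nu$-pair certificate* for $\mathcal B_r$ at level $\gamma$ is a family of at most $\nu$ triples with the following property. For each vertex and each $\omega\in\Omega$, some triple serves that vertex and has $\omega\in I$.

The LMIs of [1] produce one-pair certificates. Definition 2 also allows sub-bands, groups of vertices, and a different central polynomial for each pair.

For a plant and an achievable level $\rho$, the *loss* is the infimum of $1/r$ over all $r\le1$ for which some controller, of any order, has a $\nu$-pair certificate for $\mathcal B_r$ at level $2\rho$. Let $\Gamma_\nu(n,L,\alpha)$ be the supremum of the loss over all such levels and all plants of order $n$ with aspect ratio at most $\alpha$.

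## III. Characterization of the Certifiable Uncertainty Range

Two lemmas are given first. The first is the strict GKYP lemma in the present coordinates.

**Lemma 1** [4]**.** Let $\Theta$ be a Hermitian form on $\mathbb C^{N+1}$ with $\Theta(v(\omega))>0$ on a compact interval $I$ of positive length. Then some Lyapunov pair for $I$ satisfies $\mathcal Q(v)<\Theta(v)$ for all $v\ne0$.

**Lemma 2.** For every profile and every compact interval $I\subseteq\Omega$,

$$\sum_i\max_Iw_i-1\le V_\beta(I)\le2\sum_i\max_Iw_i, \tag{5}$$

and $V_\beta(\Omega)\le\min\{2n,\sqrt{nL}\}$.

**Proof of Lemma 2:** Put $t=\ln\omega$. Let $\bar\imath(t)$ and $\sigma^2(t)$ be the mean and variance of the index under the weights $w_i$. Differentiation gives

$$\frac{dw_i}{dt}=w_i(i-\bar\imath),\qquad\frac{d\bar\imath}{dt}=\sigma^2.$$

Thus each $w_i$ is unimodal, which gives the upper bound in (5) and the bound $2n$. The lower bound holds because $\max_Iw_i$ is at most the initial value of $w_i$ plus its variation. Finally, $\sum_i|dw_i/dt|\le\sigma$ and $\int\sigma^2dt\le n-1$. The Cauchy-Schwarz inequality gives $V_\beta(\Omega)\le\sqrt{nL}$. ∎

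Next, a vertex-free condition is formulated. Let $\mathcal E$ list the following polynomials, omitting those whose deviation is zero:

$$\gamma^{-1}a^cx,\qquad r(1+\gamma^{-1})a_i^ds^ix,\qquad rb_i^ds^iy\qquad(0\le i<n).$$

The condition asks for a pair for $I$ and scalars $\tau_e>0$ such that, for all $v\ne0$,

$$\mathcal Q(v)+\sum_{e\in\mathcal E}\Big(\tau_e|d[v]|^2+\tau_e^{-1}|e[v]|^2\Big)<2\operatorname{Re}\Big(\overline{d[v]}\,p^c[v]\Big). \tag{6}$$

For fixed $d$, a Schur complement makes (6) one LMI in $(x,y,\mathbf P,\mathbf Q,\tau)$, of size at most $N+2n+2$. It differs from the two sensitivity LMIs of [1] mainly in scaling the term $\gamma^{-1}a^cx$ as well. Example 3 shows why this is needed.

**Lemma 3.** If (6) holds, then $(\mathcal Q,d,I)$ serves every plant in $\mathcal B_r$. Moreover,

$$(p+\lambda\gamma^{-1}ax)(j\omega)\ne0\qquad(\omega\in I,\ |\lambda|\le1), \tag{7}$$

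even for complex $\delta$'s of modulus at most one. In particular, $|S(j\omega)|<\gamma$ on $I$.

**Proof of Lemma 3:** We have $p+\lambda\gamma^{-1}ax=p^c+\sum_e\theta_ee$ with $|\theta_e|\le1$. Also,

$$2|d[v]||e[v]|\le\tau_e|d[v]|^2+\tau_e^{-1}|e[v]|^2.$$

So (4) holds with $\pm1$ replaced by any such $\lambda$. Taking $v=v(\omega)$ and using (3) gives (7), which implies $|ax|<\gamma|p|$. ∎

**Theorem 1.** Let the plant have aspect ratio at most $\alpha$, and let a controller achieve the level $\rho$. Let $\nu\ge1$ and $0<\epsilon\le1$. Then $\Omega$ splits into at most $\nu$ intervals, depending only on the deviations and $\nu$, with the following property. On each interval, (6) is feasible for this controller with $d=p^c$ and $\gamma=(1+\epsilon)\rho$, whenever

$$0<r<\frac{\epsilon}{8(1+\alpha)\sqrt{1+V/\nu}}. \tag{8}$$

**Proof of Theorem 1:** Fix $\omega\in\Omega$ and evaluate all polynomials at $j\omega$. Write $\Sigma_a,\Sigma_b$ for the two sums in (2). Over $\mathcal B_1$, the values of $a$ and $b$ independently cover discs of radii $\Sigma_a/(1+\alpha)$ and $\Sigma_b/(1+\alpha)$ about their nominal values. Put

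$$A=\frac{\Sigma_a|x|}{(1+\alpha)|d|},\qquad B=\frac{\Sigma_b|y|}{(1+\alpha)|d|}.$$

Since $p$ never vanishes, $A+B<1$. Now take $b=b^c$, and move $a$ to the point of its disc farthest from the origin. The bound on $S$ gives

$$|a^cx/d|+A\le\rho(1+A)\le2\rho.$$

Hence $(1+\gamma^{-1})A\le3$. The element $e$ belonging to coefficient $i$ therefore satisfies $|e/d|\le\theta w_i$. Here $\theta=3(1+\alpha)r$ for the denominator profile and $\theta=(1+\alpha)r$ for the numerator profile.

Split $\Omega$ so that $V_{a^d}(I)+V_{b^d}(I)\le V/\nu$ on each interval $I$. Put $\chi=1+V/\nu$ and $\bar w_i=\max_Iw_i$. By (5), $\sum_i\bar w_i\le\chi$ for each profile. Choose $\tau_e=\theta\bar w_i/\sqrt\chi$. The contribution of one profile is then bounded on $I$ by

$$\sum_e\big(\tau_e+\tau_e^{-1}|e/d|^2\big)\le\theta\sqrt\chi+\theta\sqrt\chi\sum_i\frac{w_i^2}{\bar w_i}\le2\theta\sqrt\chi.$$

By (8), the two profiles together contribute at most $8(1+\alpha)r\sqrt\chi<\epsilon$.

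For $e=\gamma^{-1}a^cx$, choose $\tau_e=1/(1+\epsilon)$. Since $|a^cx/d|\le\rho$, this element contributes at most $2/(1+\epsilon)\le2-\epsilon$.

The total is less than $2=2\operatorname{Re}(p^c/d)$ throughout $I$. Lemma 1 now supplies the pair in (6). ∎

The resulting procedure is summarized in Algorithm 1.

> **Algorithm 1: Sub-Band Certification of a Sensitivity Bound**
>
> 1. Compute the weights $w_i$ and the variation $V$ from (2).
> 2. Split $\Omega$ into at most $\nu$ intervals, each of variation at most $V/\nu$.
> 3. Take $d=p^c$ for the controller under test.
> 4. Solve (6) on each interval. Feasibility certifies $|S|<\gamma$ on $\Omega$ for all of $\mathcal B_r$.

Exchanging the roles of $(a,x)$ and $(b,y)$ gives the same result for the complementary sensitivity. Theorem 1 does not say how to find $d$ when the controller is unknown.

## IV. Characterization of the Limits of Common Lyapunov Pairs

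This section uses only property (3) of a pair. Its bounds therefore also apply to any Hermitian form satisfying (3) on an arbitrary set of frequencies $I$. Two known results are recalled first.

**Lemma 4.**

(a) [16] Let $F$ be a Hurwitz polynomial, and let $\phi(\omega)$ be a continuous argument of $F(j\omega)$. For every complex polynomial $f$ with $\deg f\le\deg F$,

$$\left|\frac{d}{d\omega}\frac{f(j\omega)}{F(j\omega)}\right|\le2\phi'(\omega)\sup_{\omega'\in\mathbb R}\left|\frac{f(j\omega')}{F(j\omega')}\right|.$$

(b) [17] If a subset of $\{\pm1\}^M$ does not realize all sign patterns on any $H$ coordinates, then it has at most $\sum_{l<H}\binom Ml$ elements.

The next lemma gives an obstruction that involves neither the controller nor the central polynomial.

**Lemma 5.** Let $\gamma\le1$ and $\mu>0$. Let $H=2\cdot4^h$, with $h\ge0$ an integer, satisfy $4/\mu^2\le H\le n$. Fix a controller, a triple $(\mathcal Q,d,I)$, distinct frequencies $\omega_1,\dots,\omega_H\in I$, and nonzero complex numbers $\kappa_k$. Then, for some $\sigma\in\{\pm1\}^H$, the triple serves at level $\gamma$ no plant satisfying

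$$b(j\omega_k)=\kappa_k(1+j\xi_k),\qquad\xi_k\in\mathbb R,\qquad\sigma_k\xi_k\ge\mu\qquad(1\le k\le H). \tag{9}$$

**Proof of Lemma 5:** Suppose that a plant satisfying (9) is served for every $\sigma$. Since $\gamma\le1$, the polynomial $by=p-ax$ is a convex combination of $p\pm\gamma^{-1}ax$. Hence every served plant satisfies

$$v\ne0,\quad(by)[v]=0\quad\Longrightarrow\quad\mathcal Q(v)<0. \tag{10}$$

By (3) and (10), $y(j\omega_k)\ne0$. Put $u_k=v(\omega_k)/(\kappa_ky(j\omega_k))$. These vectors are linearly independent, being scaled Vandermonde vectors, and $\mathcal Q(u_k)\ge0$.

Let $W$ be the $h$-th Kronecker power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Define

$$C=\begin{bmatrix}W&jW\\W&-jW\end{bmatrix}.$$

The columns of $C$ are orthogonal and have squared norm $H$. In each row, half the entries are $\pm1$, half are $\pm j$, and the sum has modulus $\sqrt H$.

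Fix a row $(c_k)$ and put $u=\sum_kc_ku_k\ne0$. A plant satisfying (9) has $(by)[u]=\sum_kc_k(1+j\xi_k)$. Given $z$ with $|z|=1$, choose $\sigma_k$ to be the sign of $\operatorname{Im}(zc_k)$, arbitrarily when this vanishes. Then

$$\operatorname{Re}\big(z\,(by)[u]\big)\le\sqrt H-\mu\sum_k|\operatorname{Im}(zc_k)|\le\sqrt H-\frac{\mu H}{2}\le0.$$

So no line strictly separates the origin from the $2^H$ values of $(by)[u]$. Some convex combination of the served plants therefore has $(by)[u]=0$. That plant is also served, and (10) gives $\mathcal Q(u)<0$.

Summing over the rows of $C$ gives $H\sum_k\mathcal Q(u_k)<0$, a contradiction. ∎

A nominal plant is now constructed for a given profile. Let $\alpha\ge2$, and suppose that

$$\alpha/4\le\Sigma^e/\Sigma^o\le\alpha\qquad\text{on }\Omega. \tag{11}$$

For $\alpha=2$, this just says that the aspect ratio is at most two. Let $F$ be the real Hurwitz polynomial of degree $n-1$, with positive leading coefficient, such that

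$$|F(j\omega)|^2=(\Sigma^e/\alpha)^2+(\Sigma^o)^2+\eta(1+\omega^{2n-2}). \tag{12}$$

It exists by spectral factorization. Take $\eta>0$ so small that the last term is at most the sum of the other two on $\Omega$. Then (11) gives

$$|F(j\omega)|\le\sqrt{34}\,\Sigma^e/\alpha\le6\Sigma/\alpha\qquad\text{on }\Omega. \tag{13}$$

Let $\beta_i'=\beta_i/\alpha$ for even $i$, and $\beta_i'=\beta_i$ for odd $i$. With $F^e,F^o$ the even and odd parts of $F$, the plant is

$$a=(s+1)^n,\qquad a^d=0,\qquad b^c=\alpha F^e+F^o,\qquad b^d=\beta. \tag{14}$$

**Lemma 6.** Suppose that (11) holds and $V=V_\beta(\Omega)\ge250$. Then there are $M\ge V/440$ distinct frequencies $\omega_k\in\Omega$ and pairwise disjoint index sets $J_k$ such that

$$\operatorname{Re}F(j\omega_k)=0,\qquad\sum_{i\notin J_k}w_i(\omega_k)\le\frac1{12}.$$

**Proof of Lemma 6:** *Step 1: Intervals without zeros.* Put $g_i(\omega)=\beta_i'(j\omega)^i/F(j\omega)$. By (12), $\sum_i|g_i|\le\sqrt2$ on the whole real line. Apply Lemma 4(a) to $f=\sum_iz_i\beta_i's^i$, with unimodular $z_i$ chosen to align the derivatives at a given frequency. This gives $\sum_i|g_i'|\le2\sqrt2\,\phi'$.

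Let $I\subseteq\Omega$ be a compact interval with no zero of $\operatorname{Re}F(j\omega)$ in its interior. Then $\phi$ increases by at most $\pi$ on $I$, so $\sum_i\max_I|g_i|\le\sqrt2(1+2\pi)$. By (13), $w_i\le6|g_i|$. Hence (5) gives $V_\beta(I)\le124$.

*Step 2: Intervals with overlapping weights.* At a given frequency, let $i_-$ be the largest index with $\sum_{i<i_-}w_i\le1/24$. Let $i_+$ be the smallest index with $\sum_{i>i_+}w_i\le1/24$. Then $i_-\le i_+$, and both $\sum_{i\le i_-}w_i$ and $\sum_{i\ge i_+}w_i$ exceed $1/24$.

Suppose that $\omega<\omega'$ and $i_-(\omega')\le i_+(\omega)$. On the support of $\beta$, the ratio $w_i(\omega')/w_i(\omega)$ increases with $i$. So, for some $i_0$,

$$\sum_i\min\{w_i(\omega),w_i(\omega')\}=\sum_{i\le i_0}w_i(\omega')+\sum_{i>i_0}w_i(\omega)>\frac1{24}.$$

Indeed, the first sum on the right exceeds $1/24$ if $i_0\ge i_-(\omega')$, and the second does otherwise.

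At the frequency $\omega^{1-\theta}(\omega')^\theta$, with $0<\theta<1$, the weights are proportional to $w_i(\omega)^{1-\theta}w_i(\omega')^\theta$. The normalizing sum exceeds $1/24$ by the last display. Each weight is therefore at most $24(w_i(\omega)+w_i(\omega'))$, and (5) gives $V_\beta([\omega,\omega'])\le96$.

*Step 3: Selection.* Since $V>124$, Step 1 shows that $\operatorname{Re}F(j\omega)$ has a zero in $\Omega$. Let $\omega_1$ be the first one. Let $\omega_{k+1}$ be the first zero after $\omega_k$ with $i_-(\omega_{k+1})>i_+(\omega_k)$, and stop at $\omega_M$ when there is none. The sets $J_k=\{i_-(\omega_k),\dots,i_+(\omega_k)\}$ are disjoint and carry the required weight.

The variation before $\omega_1$ is at most $124$. Consider the stretch from $\omega_k$ to the next selected frequency, or to $\omega_h$ if $k=M$. Split it at its last unselected zero, or at $\omega_k$ if there is none. Steps 2 and 1 bound its variation by $96+124$. Thus $V\le124+220M$, which gives $M\ge V/440$. ∎

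Based on these lemmas, Theorem 2 shows that Theorem 1 is sharp for every profile satisfying (11).

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $\alpha\ge2$, and let $\beta$ satisfy (11) with $V=V_\beta(\Omega)\ge250$. For the plant (14), every level $\rho>0$ is achieved by a static gain. However, suppose that a controller of any order has a $\nu$-pair certificate for $\mathcal B_r$ at level $\gamma$, with $0<r\le1$ and $\gamma\le1$. Then:

(a) $\nu\ge cV\min\{1,\alpha^2r^2\}$.

(b) If every triple has $I=\Omega$, and $cV\min\{1,\alpha^2r^2\}\ge1$, then $\nu\ge e^{V/3520}$.

(c) If every triple satisfies (6), then $r<6/\alpha$, however large $\nu$ is.

**Proof of Theorem 2:** *Achievability.* Each numerator in $\mathcal B_1$ is obtained from $F+\Delta$, where $\Delta=\sum_i\delta_i\beta_i's^i$, by multiplying the even part by $\alpha$. By (12), $|\Delta(j\omega)|<|F(j\omega)|$ for all real $\omega$. The leading coefficient of $F$ also exceeds $\beta_{n-1}'$. So $F+\Delta$ is Hurwitz of degree $n-1$.

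On the imaginary axis, the even part is real and the odd part is imaginary. Multiplying the even part by a positive number thus creates no imaginary root and preserves the degree. By continuity of roots, all numerators are Hurwitz with positive leading coefficient.

On the closed right half-plane, $a/b$ is a positive multiple of $s$ plus a function bounded uniformly over $\mathcal B_1$. Hence $a+y_0b$ is Hurwitz for all these plants when $y_0$ is large. Also, $S=a/(a+y_0b)\to0$ uniformly on $\Omega$ as $y_0\to\infty$.

*Test vertices.* Take $\omega_k$ and $J_k$ from Lemma 6. For $\sigma\in\{\pm1\}^M$, set $\delta_i=(-1)^{i/2}\sigma_k$ for even $i\in J_k$, and set all other $\delta_i$ to one. Call the resulting numerator $b_\sigma$.

By (11), the even indices carry weight at least $1/3$. At $\omega_k$, those in $J_k$ carry at least $1/4$, and those outside carry at most $1/12$. Since $\operatorname{Re}b^c(j\omega_k)=0$,

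$$\sigma_k\operatorname{Re}b_\sigma(j\omega_k)\ge r\Sigma(\omega_k)/6.$$

The number $q_k=\operatorname{Im}b_\sigma(j\omega_k)$ does not depend on $\sigma$. It differs from $\operatorname{Im}F(j\omega_k)$ by at most $r\Sigma^o<|F(j\omega_k)|$. So (13) gives $0<|q_k|\le12\Sigma(\omega_k)/\alpha$. Consequently,

$$b_\sigma(j\omega_k)=jq_k(1+j\xi_k),\qquad\xi_k\in\mathbb R,\qquad|\xi_k|\ge\mu:=\alpha r/72.$$

The sign of $\xi_k$ equals $\sigma_k$ up to a factor $\pm1$ that does not depend on $\sigma$.

*Counting.* Let $H$ be the least number of the form $2\cdot4^h$ with $H\ge4/\mu^2$. Then $H\le\max\{2,16/\mu^2\}$.

Consider a triple whose frequency set contains $M'$ of the $\omega_k$. Note that $M'\le M\le n$. By Lemma 5, the test vertices that it serves do not realize all sign patterns on any $H$ of these $M'$ coordinates. By Lemma 4(b), it serves at most a fraction

$$\psi(M')=\Pr\big[\operatorname{Bin}(M',\tfrac12)<H\big]$$

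of the test vertices. If $M'\le4H$, then $M'\psi(M')\le4H$. Otherwise, Chebyshev's inequality gives $M'\psi(M')\le4$.

Each triple thus covers at most $4H\,2^M$ of the $M2^M$ combinations of a test vertex and a test frequency. Therefore

$$\nu\ge\frac{M}{4H}\ge cV\min\{1,\alpha^2r^2\},$$

where $c=10^{-9}$ suffices. This proves (a).

In case (b), the second inequality gives $M\ge4H$, and every triple has $M'=M$. Hoeffding's inequality gives $\psi(M)\le e^{-M/8}$. Hence $\nu\ge e^{M/8}\ge e^{V/3520}$.

For (c), apply (7) at $\omega_1$ with $\lambda=-\gamma$. Then $b(j\omega_1)\ne0$ for all complex $\delta$'s of modulus at most one. It follows that

$$r\Sigma(\omega_1)<|b^c(j\omega_1)|=|F(j\omega_1)|\le6\Sigma(\omega_1)/\alpha.$$

This completes the proof. ∎

Parts (a) and (c) show that the factor $\alpha\sqrt{1+V/\nu}$ is optimal for (6) for every $\nu$. For $\nu<cV$, it is optimal among all certificates of Definition 2. Maximizing over profiles gives the fourth-root law.

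**Corollary 1.** There are absolute constants $c_1,c_2,c_3>0$ such that, if $\alpha\ge2$, $L\le(n-1)/9$ and $1\le\nu\le c_1\sqrt{nL}$, then

$$c_2\,\frac{\alpha(nL)^{1/4}}{\sqrt\nu}\le\Gamma_\nu(n,L,\alpha)\le c_3\,\frac{\alpha(nL)^{1/4}}{\sqrt\nu}.$$

**Proof of Corollary 1:** Take $c_1=c/8$, so that $n$ and $nL$ are large. The upper bound follows from Theorem 1 with $\epsilon=1$, Lemma 3, and $V\le2\sqrt{nL}$.

For the lower bound, put $\varsigma^2=(n-1)/L\ge9$ and start from $\beta_i=\omega_l^{-i}e^{-i^2/(2\varsigma^2)}$. The weights are proportional to the terms

$$e^{-(i-z)^2/(2\varsigma^2)},\qquad z=\varsigma^2\ln(\omega/\omega_l),$$

and $z$ sweeps $[0,n-1]$. The four indices nearest to $z$ lie within distances $\frac12,1,2,3$, so the sum of the terms exceeds $3$. The terms are unimodal in $i$, so their alternating sum has modulus at most one. Hence $1/2\le\Sigma^e/\Sigma^o\le2$.

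The sum of the terms is also at most $1+\sqrt{2\pi}\,\varsigma\le3\varsigma$. Taking $z=i$ gives $\max_\Omega w_i\ge1/(3\varsigma)$.

Now multiply the even entries of $\beta$ by $\alpha/2$. This yields (11) and does not decrease any even weight. By (5),

$$V\ge\frac{n}{6\varsigma}-1\ge\frac{\sqrt{nL}}7.$$

Thus $V\ge250$ and $\nu<cV$. With $\rho=1/2$, Theorem 2(a) forces $r\le\alpha^{-1}\sqrt{\nu/(cV)}$. ∎

**Remark 1.** Theorem 2 concerns certificates in which every vertex is served by a pair, and does not limit all LMI methods. For fixed $d$, the inequality $\operatorname{Re}(p/d)>\gamma^{-1}|ax/d|$ is convex in the values of $a$ and $b$. It can therefore be checked on the sixteen Kharitonov plants alone, without serving the other vertices. The constants in Theorem 2 are not optimized, and its content is asymptotic.

## V. Illustrative Examples

**Example 1 (two standard profiles).** Let $n$ be large and even, and let $\Omega=[1/2,2]$. Both profiles below satisfy (11) with $\alpha=2$.

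For equal absolute tolerances, $\beta_i=1$ and $\Sigma^o/\Sigma^e=\omega$. We have $w_i\le1/(i+1)$ for $\omega\le1$, and $w_i\le1/(n-i)$ for $\omega\ge1$. At $\omega=1-1/(i+2)$, we have $w_i\ge1/(e(i+2))$. So (5) gives $V=\Theta(\ln n)$.

For $\beta_i=\binom{n-1}i$, the weights are binomial and $\Sigma^e/\Sigma^o\to1$ uniformly on $\Omega$. The sum $\sum_i|dw_i/dt|$ is their mean absolute deviation, which is $\Theta(\sqrt n)$. So $V=\Theta(\sqrt n)$.

By Theorems 1 and 2, the worst one-pair loss over nominal plants with these numerator widths and a certain denominator is $\Theta(\sqrt{\ln n})$ and $\Theta(n^{1/4})$, respectively.

**Example 2 (a common pair is not necessary).** Let $0<\zeta<1$, let $\Omega$ contain $1$ and $2$ rad/s, and take

$$P(s)=\frac{s^4+\zeta s^3+(5+r\delta)s^2+2\zeta s+4}{(s+1)^5}.$$

The numerator is Hurwitz exactly when $5+r\delta>4$. For every $r<1$, a large static gain therefore meets any sensitivity level on $\Omega$ robustly.

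Suppose that $r\ge\zeta$ and that one triple with $I=\Omega$ serves both vertices at a level $\gamma\le1$. By convexity, it serves the numerators $b_\pm$ with $r\delta=\pm\zeta$. These satisfy

$$b_\pm(j)=\zeta(\mp1+j),\qquad b_\pm(2j)=-4\zeta(\pm1+j).$$

As in Lemma 5, $y(j)$ and $y(2j)$ are nonzero. The vectors

$$u_\pm=\frac{v(1)}{y(j)}\pm\frac j4\,\frac{v(2)}{y(2j)}$$

satisfy $(b_\pm y)[u_\pm]=0$, so (10) gives $\mathcal Q(u_\pm)<0$. But (3) gives $\mathcal Q(u_+)+\mathcal Q(u_-)\ge0$, a contradiction.

With $\zeta=0.01$, any tolerance below 20% on this coefficient is achievable. The LMIs of [1] already fail at 0.2%, for every controller and central polynomial. Letting $\zeta\to0$ shows that the loss is unbounded at order five when the aspect ratio is unrestricted.

**Example 3 (two signs are not sufficient).** Take $P=1/s$ without uncertainty, $K=1$ and $d=s+1$. Let $\Omega=[\eta,\eta+\eta^2]$ with $0<\eta\le0.1$, and let $\gamma=3\eta^2$. Since $S(j\omega)=j\omega+\omega^2/(1+j\omega)$, we have $|S-j\eta|<\gamma$ on $\Omega$.

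Write $u=d[v]$ and $z=(ax)[v]$. Lemma 1 gives a pair with

$$\mathcal Q(v)<|u|^2-\gamma^{-2}|z-j\eta u|^2\le2|u|^2\pm2\gamma^{-1}\operatorname{Re}(\bar uz).$$

The last step uses $\operatorname{Re}(\bar u\,j\eta u)=0$. Thus (4) holds, and the sensitivity LMIs of [1] are feasible with large scalings. Nevertheless, $|S|>0.99\eta$ on $\Omega$, which exceeds $\gamma$ by a factor that is unbounded as $\eta\to0$.

The cause is that a complex pair constrained only at $\lambda=\pm1$ does not control imaginary $\lambda$. Condition (6) has no such defect. Since Theorem 2 is proved for the weaker condition (4), it covers both formulations.

## VI. Conclusion

This work determined, up to absolute constants, the cost of generalized CL-SPR certificates for band-limited sensitivity bounds of SISO interval plants. For profiles satisfying (11), levels up to 0 dB and $\nu<cV$ pairs, the worst loss is of order $\alpha\sqrt{V/\nu}$. Splitting the band according to the variation $V$ attains this rate with vertex-free LMIs. Enumerating vertices, raising the controller order and changing the central polynomial cannot improve it. Maximizing $V$ gives the fourth-root law for $L\le(n-1)/9$. Sharp constants, and profiles whose aspect ratio varies widely over the band, remain open.
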